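# THE MINIMAX CONSTANT IN THE FINITE STATE SEQUENCE COMPOUND DECISION PROBLEM WITH WEAKLY INFORMATIVE OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A statistician faces $N$ finite state decision problems in turn and learns about an arbitrary fixed sequence of states only through noisy observations. Many procedures are known to come within $O(N^{1/2})$ of the Bayes envelope. We determine which procedure is best, and its exact asymptotic regret, when the signal strength $\delta$ of one observation tends to zero and $N\delta^2\to\infty$. This is done for classification among any number of states, for prediction with any number of experts, and for two states with an arbitrary compact risk set. The minimax procedure uses no artificial randomization. It plays Bayes against an estimate of the past in which recent observations receive explicit, increasing weights. For classification and for experts it is asymptotically unique. In the binary problem the minimax regret is asymptotic to $\frac12(1-2/\pi)^{1/2}N^{1/2}/\delta$, and every procedure which ignores the order of the observations has maximum regret at least 32 percent larger. We also find the exact constant for the $k$-extended standard in classification. At a fixed noise level, the constants for binary prediction and for experts are located to within a factor $1+O(\delta^2)$.

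## 0. INTRODUCTION

In the compound decision problem of Robbins (1951), total risk is compared with that of the best single rule for the empirical distribution of the states. Hannan (1957) showed that this standard can be met to within $O(N^{1/2})$ when the problems arrive serially, by playing Bayes against a random perturbation of the past. Van Ryzin (1966) found that with finitely many acts the noise in the observations can replace the perturbation. Vardeman (1975) proved the same for this unrandomized "natural procedure" with two states and a general risk set. He also bounded the risk of randomized procedures relative to the $k$-extended standards of Johns (1967) and Gilliland and Hannan (1969).

All of these bounds have the same order. They do not say which procedure should be used, or whether randomization helps or hurts. For that one needs the minimax regret itself. When past states are observed perfectly, Cover (1967) found the value $(N/2\pi)^{1/2}$ for binary prediction. Closed forms with more than two experts have come slowly; see Gravin, Peres and Sivan (2016), Bayraktar, Ekren and Zhang (2020), and Calder and Drenska (2026).

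For noisy observations, Weissman and Merhav (2001) gave regret bounds in binary prediction. Resler and Mansour (2019) considered $K$ experts whose losses are flipped with probability $(1-\delta)/2$, and obtained the upper bound $2\delta^{-1}(N\log K)^{1/2}$ and a lower bound of the same order. Noisy feedback also arises under local privacy (Jacobsen and Fawaz (2025)). For identically distributed binary outcomes the constant is $0.265$ (Bather (1983), Kobzar and Kohn (2022)). We know of no earlier determination of the constant of $N^{1/2}$ for an arbitrary fixed sequence observed with noise.

Our main result is of this kind. With $Z_1,Z_2,\dots$ independent standard normal variables, put

$$e_K(r)=P\Big(\max_{2\le j\le K}Z_j-Z_1>r\Big),\qquad c_K^2=\int_0^\infty 2r\,e_K(r)^2\,dr. \tag{1}$$

As $\delta\to0$ and $N\delta^2\to\infty$, the minimax regret is asymptotic to $\frac12c_KN^{1/2}/\delta$ for $K$ experts, and to $m^{-1/2}c_mN^{1/2}/\delta$ for classification among $m$ states. This holds for every $K$ and $m$, and a weighted form of the natural procedure attains it. Although the standard does not depend on the order of the states, no procedure which ignores the order of the observations is asymptotically minimax. In binary prediction the constant is $0.301$, while the best order-blind procedure has Cover's constant $0.399$.

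The problem is described in §1. In §2 we bound the regret of weighted natural procedures, and in §3 we bound the regret of all procedures from below. In §4 the bounds are shown to meet. That section also treats general risk sets, for which we obtain best possible comparisons with the Gaussian width, and solves the two state problem for every risk set. The $k$-extended standard is considered in §5 and a fixed noise level in §6. The exact constant remains open at a fixed noise level, and for general risk sets with more than two states. The appendix contains the facts about normal distributions on which §2, §4 and §5 depend.

Several tools are borrowed. Normal approximation of the Bayes response is Vardeman's method. A normally smoothed envelope serves as a potential in Abernethy, Lee, Sinha and Tewari (2014), and Devroye, Lugosi and Neu (2013) study perturbation by a random walk. Increasing learning rates are used to produce negative regret terms by Agarwal, Luo, Neyshabur and Schapire (2017). The new points are that a weighted linear statistic reduces nature's problem to a separate maximization at each instant, and that one choice of weights makes the resulting bound equal to a Bayes risk.

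Throughout, $Z$ is a standard normal vector, and $\varphi$ and $\Phi$ are the standard normal density and distribution function. The Euclidean norm is $|\cdot|$, and $\wedge$ denotes minimum. The letter $C$ denotes constants which depend neither on $N$ nor on the sequence of states. Unspecified limits are as $N\to\infty$.

## 1. THE SEQUENCE COMPOUND PROBLEM WITH WEAKLY INFORMATIVE OBSERVATIONS

### 1.1. The minimax regret.

Let $\Theta$ be a finite set of states and $S\subset R^\Theta$ a compact risk set. Given $\underline\theta=(\theta_1,\dots,\theta_N)$, the observations $X_\alpha$ are independent with distributions $P_{\theta_\alpha}$. A procedure $\underline s$ chooses $s_\alpha\in S$ as a measurable function of $X_1,\dots,X_{\alpha-1}$ and of an independent randomizing variable. Its regret and the minimax regret are

$$D_N(\underline s,\underline\theta)=\sum_1^N Es_\alpha(\theta_\alpha)-\min_{s\in S}\sum_1^N s(\theta_\alpha),\qquad R_N=\inf_{\underline s}\max_{\underline\theta}D_N(\underline s,\underline\theta). \tag{2}$$

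Call a procedure *symmetric* if each $s_\alpha$ is a symmetric function of the past observations. The natural procedure, Hannan's procedure and exponential weighting are symmetric. Let $R_N^{\rm sym}$ be the infimum in (2) over symmetric procedures.

### 1.2. Assumptions on the $P_\theta$ and on $S$.

Fix a strictly positive probability vector $p$ on $\Theta$, and vectors $u_\theta$ spanning $R^d$ with $\sum p_\theta u_\theta=0$. The $P_\theta$ may depend on $N$. Write $Q=\sum p_\theta P_\theta$. Through §5 we assume that there are numbers $\delta=\delta_N\to0$ with $N\delta^2\to\infty$, and $R^d$ valued statistics $\xi=\xi_N$, such that for each $\theta$

$$E_\theta\xi=\delta u_\theta,\qquad {\rm Cov}_\theta\,\xi\to I,\qquad E_\theta|\xi|^3\le C, \tag{3}$$

$$\big\|dP_\theta/dQ-1-\delta u_\theta\cdot\xi\big\|_{L_2(Q)}=o(\delta). \tag{4}$$

Abbreviate $\xi(X_\alpha)$ to $\xi_\alpha$. Except in §4.4, the risk set will have the form

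$$S=\{\theta\mapsto s_0(\theta)-u_\theta\cdot a:\ a\in A\}, \tag{5}$$

where $A\subset R^d$ is a fixed compact set with more than one point. If the $u_\theta$ are affinely independent, (5) says only that all risk points have the same Bayes risk against $p$. A procedure then chooses points $a_\alpha\in A$, and

$$\delta N^{-1/2}D_N=\max_{a\in A}\ N^{-1/2}\sum_1^N\delta u_{\theta_\alpha}\cdot(a-Ea_\alpha). \tag{6}$$

Translating $A$ does not change (6).

*Example 1 (classification).* Let $\Theta=\{1,\dots,m\}$. The observation equals $\theta$ with probability $\delta$ and is otherwise uniform on $\Theta$. The next state is to be guessed, with zero-one loss. Take $p$ uniform, $u_\theta\in R^{m-1}$ with $u_i\cdot u_j=m1\{i=j\}-1$, and $\xi(x)=u_x$. The left side of (4) vanishes, and $A=\{u_j/m\}$.

*Example 2 (experts).* Let $\Theta=\{-1,1\}^K$, and let act $j$ have loss $(1-\theta_j)/2$. The observation is $\theta$ with its coordinates flipped independently with probability $(1-\delta)/2$. Take $p$ uniform, $u_\theta=\theta$ and $\xi(x)=x$. Then $dP_\theta/dQ=\prod(1+\delta\theta_jx_j)$, and $A$ consists of the coordinate vectors multiplied by $\frac12$.

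*Example 3 (two states).* Let $\Theta=\{-1,1\}$, with $p$ uniform and $u_\theta=\theta$. Any two distinct distributions can be written as $dP_\theta/dQ=1+\theta\delta\xi$ with $E_Q\xi^2=1$. Conditions (3) and (4) hold if $\delta\to0$ and $E_Q|\xi|^3$ is bounded.

### 1.3. Normal smoothing of the Bayes response.

Let $h(x)=\max_{a\in A}a\cdot x$, and let $\sigma(x)$ be the lexicographically smallest maximizer. Put $f(z)=Eh(z+Z)$. The number $\gamma=f(0)>0$ is the Gaussian width of $A$. We have $\nabla f(z)=E\sigma(z+Z)$. For $a\in A$ define

$$\ell_a(z)=f(z)-a\cdot z,\qquad H(z)={\rm tr}\,\nabla^2f(z)=E\,Z\cdot\sigma(z+Z)=f(z)-z\cdot\nabla f(z). \tag{7}$$

The expressions for $H$ agree by normal integration by parts and the identity $h(x)=x\cdot\sigma(x)$. Clearly $\ell_a\ge0$, $\ell_a(0)=\gamma$, and $0\le H\le\gamma=H(0)$. For $\lambda\ge0$ put

$$J(\lambda)=\sup_{z\in R^d,\ a\in A}\{H(z)-\lambda\ell_a(z)\}. \tag{8}$$

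If $a$ is the only maximizer at $y$, then $\ell_a(ry)\le E(\sigma(ry+Z)-a)\cdot Z\to0$ as $r\to\infty$. Hence $0\le J\le\gamma$. Since $J$ is convex and $J(\lambda)\ge(1-\lambda)\gamma$, it is continuous on $[0,\infty)$.

## 2. A BOUND ON THE REGRET OF WEIGHTED NATURAL PROCEDURES

### 2.1. Definition of the procedures.

A *weight function* is a positive, continuous, piecewise continuously differentiable function on $(0,1)$ with

$$0\le \frac{w'(t)}{w(t)}\le\frac{C}{t(1-t)}. \tag{9}$$

Associate with it

$$\rho(t)^2=\int_0^tw^2,\qquad \lambda(t)=\frac{2\rho^2w'}{w^3},\qquad \mathcal B(w)=\int_0^1\frac{w}{2\rho}\,J(\lambda)\,dt. \tag{10}$$

Write $w_\alpha=w(\alpha/N)$ and $\rho_\alpha=\rho(\alpha/N)$ for $1\le\alpha<N$. The *weighted natural procedure* is

$$a_\alpha=\sigma(T_{\alpha-1}),\qquad T_\alpha=N^{-1/2}\sum_{\beta\le\alpha}w_\beta\xi_\beta . \tag{11}$$

The choice $w=1$ gives the natural procedure.

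Put $n_\alpha=\alpha\wedge(N-\alpha)$ and $r_\alpha^2=N^{-1}\sum_{\beta\le\alpha}w_\beta^2$. Let $1<\alpha<N$. Integration of (9) shows that $w_\alpha\le Cw_\beta$ for the $\lceil n_\alpha/2\rceil$ indices $\beta$ immediately preceding $\alpha$. This and its continuous analogue give

$$\frac{w_\alpha}{N^{1/2}r_{\alpha-1}}\le Cn_\alpha^{-1/2},\qquad \frac{w(t)}{\rho(t)}\le C\,(t\wedge(1-t))^{-1/2}. \tag{12}$$

In particular $\mathcal B(w)$ is finite.

### 2.2. A lemma.

Let $\bar\sigma(x,\Sigma)=E\sigma(x+\Sigma^{1/2}Z)$.

**Lemma 1.** Let $\mu_\alpha$ be vectors with $|\mu_\alpha|\le C\delta$, and let $V_\alpha$ be symmetric matrices which tend to $I$ uniformly. Put

$$x_\alpha=N^{-1/2}\sum_{\beta\le\alpha}w_\beta\mu_\beta,\qquad \Sigma_\alpha=N^{-1}\sum_{\beta\le\alpha}w_\beta^2V_\beta .$$

Suppose the points $\bar a_\alpha$ lie in the convex hull of $A$ and satisfy

$$|\bar a_\alpha-\bar\sigma(x_{\alpha-1},\Sigma_{\alpha-1})|\le Cn_\alpha^{-1/2},\qquad 1<\alpha<N. \tag{13}$$

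Then for $a\in A$ and fixed $0<\varepsilon<\frac12$,

$$N^{-1/2}\sum_1^N\mu_\alpha\cdot(a-\bar a_\alpha)\le\frac1N\sum_{n_\alpha\ge\varepsilon N}\frac{w_\alpha}{2\rho_\alpha}\Big\{H\Big(\frac{x_\alpha}{\rho_\alpha}\Big)-\lambda_\alpha\ell_a\Big(\frac{x_\alpha}{\rho_\alpha}\Big)\Big\}+C\varepsilon^{1/2}+o(1), \tag{14}$$

where $\lambda_\alpha=2N\rho_\alpha^2(w_\alpha^{-1}-w_{\alpha+1}^{-1})/w_\alpha\ge0$. The constant $C$ is free of $\varepsilon$, and the $o(1)$ is uniform in $a$ and the $\mu_\alpha$. Consequently the left side is at most $\mathcal B(w)+o(1)$, with the same uniformity.

*Proof.* Let $F(x,\Sigma)=Eh(x+\Sigma^{1/2}Z)-a\cdot x$. Then $F\ge0$ and $\nabla F=\bar\sigma-a$. By the heat equation, the derivative of $F$ with respect to $\Sigma$ in the direction $V$ is $\frac12{\rm tr}(V\nabla^2F)$. Differentiation of the normal density gives

$$\|\nabla^jF(x,\Sigma)\|\le Cr^{1-j}\quad\text{for }1\le j\le4,\ \text{if }\Sigma\ge\tfrac12r^2I. \tag{15}$$

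Write $F_\alpha=F(x_\alpha,\Sigma_\alpha)$ and let $1<\alpha<N$. By the mean value theorem,

$$F_\alpha-F_{\alpha-1}=N^{-1/2}w_\alpha\,\mu_\alpha\cdot\nabla F^*_\alpha+\frac{w_\alpha^2}{2N}{\rm tr}(V_\alpha\nabla^2F_\alpha^*).$$

Here the star denotes evaluation at a point of the segment from $(x_{\alpha-1},\Sigma_{\alpha-1})$ to $(x_\alpha,\Sigma_\alpha)$. By (12) and (15), $\nabla F$ varies by at most $Cn_\alpha^{-1/2}$ along this segment. So (13) gives

$$N^{-1/2}\mu_\alpha\cdot(a-\bar a_\alpha)=\frac{F_{\alpha-1}-F_\alpha}{w_\alpha}+\frac{w_\alpha}{2N}{\rm tr}(V_\alpha\nabla^2F^*_\alpha)+O\big(\delta(Nn_\alpha)^{-1/2}\big). \tag{16}$$

The remainders sum to $O(\delta)$. The omitted components $\alpha=1,N$ contribute $o(1)$.

Summation by parts turns the first terms on the right of (16) into

$$\frac{F_1}{w_2}-\sum_{\alpha=2}^{N-2}F_\alpha\Big(\frac1{w_\alpha}-\frac1{w_{\alpha+1}}\Big)-\frac{F_{N-1}}{w_{N-1}} .$$

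We have $F_1/w_2=O(N^{-1/2})$. Every subtracted term is nonnegative, so we may retain only those with $n_\alpha\ge\varepsilon N$. The trace terms in (16) are $O((Nn_\alpha)^{-1/2})$, and those with $n_\alpha<\varepsilon N$ total at most $C\varepsilon^{1/2}$.

For $n_\alpha\ge\varepsilon N$, the whole segment lies within $o(1)$ of $(x_\alpha,\rho_\alpha^2I)$. By (15), uniformly in $x_\alpha$,

$$F_\alpha=\rho_\alpha\ell_a(x_\alpha/\rho_\alpha)+o(1),\qquad {\rm tr}(V_\alpha\nabla^2F_\alpha^*)=\rho_\alpha^{-1}H(x_\alpha/\rho_\alpha)+o(1).$$

On this range the coefficients of these quantities have bounded sums. This proves (14).

Finally, the braces in (14) are at most $J(\lambda_\alpha)$, and $\lambda_{\lceil tN\rceil}\to\lambda(t)$ for almost every $t$. Apply bounded convergence and then let $\varepsilon\to0$. ∎

### 2.3. The bound.

**Theorem 1.** The procedure (11) satisfies $\limsup\,\delta N^{-1/2}\max_{\underline\theta}D_N\le\mathcal B(w)$.

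*Proof.* Take $\mu_\alpha=\delta u_{\theta_\alpha}$, $V_\alpha={\rm Cov}_{\theta_\alpha}\xi$ and $\bar a_\alpha=E\sigma(T_{\alpha-1})$. By Lemma A3 and (3), the left side of (13) is at most

$$Cr_{\alpha-1}^{-3}N^{-3/2}\sum_{\beta<\alpha}w_\beta^3\le Cw_\alpha/(N^{1/2}r_{\alpha-1}).$$

Thus (13) follows from (12), and Lemma 1 applies to (6). ∎

## 3. A LOWER BOUND FROM DRIFTING PRIORS

### 3.1. The bound.

Let $U$ be independent of $Z$, with a distribution $\pi$ on $R^d$ having a finite mean. Define

$$e_\pi(r)=Eh(U)-Eh\big(E[U\mid rU+Z]\big)=Eh(U)-\int h\big(E[U\varphi(x-rU)]\big)\,dx. \tag{17}$$

This is the Bayes regret for maximizing $a\cdot U$ after observing $rU+Z$. It is nonnegative, bounded and continuous in $r\ge0$.

**Theorem 2.** Let $g\ge0$ be bounded and piecewise continuous on $[0,1]$, and put $\rho_g(t)^2=\int_0^tg^2$. Then

$$\liminf\,\delta N^{-1/2}R_N\ge\int_0^1g(t)\,e_\pi(\rho_g(t))\,dt .$$

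The same holds for $R_N^{\rm sym}$ with $t^{-1/2}\int_0^tg$ in place of $\rho_g(t)$.

*Proof.* If $U'$ tends to $U$ in $L_1$, the corresponding values of (17) differ by at most

$$CE|U'-U|+CE\big[|U|\,(2\wedge r|U'-U|)\big],$$

which tends boundedly to zero. So we may suppose that $\pi$ has finite support.

Let $\Gamma=\sum p_\theta u_\theta u_\theta'$ and $g_\alpha=g(\alpha/N)$. Draw $U$, and then draw the states independently with

$$P(\theta_\alpha=\theta\mid U)=p_\theta\big(1+\delta^{-1}N^{-1/2}g_\alpha\,U\cdot\Gamma^{-1}u_\theta\big).$$

These are probabilities for large $N$, and $E[u_{\theta_\alpha}\mid U]=\delta^{-1}N^{-1/2}g_\alpha U$. Given $U=y$, the first $\alpha$ observations have the following density with respect to $Q^\alpha$:

$$L_\alpha(y)=\prod_{\beta\le\alpha}\big(1+N^{-1/2}g_\beta\,y\cdot\eta(X_\beta)\big),\qquad \eta=\delta^{-1}\Gamma^{-1}\sum_\theta p_\theta u_\theta\frac{dP_\theta}{dQ}.$$

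By (4), $\eta-\xi\to0$ in $L_2(Q)$. Since $dP_\theta/dQ\le1/p_\theta$, we have

$$E_Q\eta=0,\qquad E_Q\eta\eta'\to I,\qquad |\eta|\le C/\delta=o(N^{1/2}). \tag{18}$$

Put $M_\alpha=\sum_y\pi(y)L_\alpha(y)\,y$. In (6) take $a=\sigma(U)$ and average over the prior. Given $U$, the state $\theta_\alpha$ is independent of $a_\alpha$. Also $E\,U\cdot a_\alpha=E_QM_{\alpha-1}\cdot a_\alpha$. Hence

$$\begin{aligned}\delta N^{-1/2}\max_{\underline\theta}D_N\ \ge\ &\frac1N\sum g_\alpha\{Eh(U)-E_Qh(M_{\alpha-1})\}\\&+\frac1N\sum g_\alpha E_Q\{h(M_{\alpha-1})-M_{\alpha-1}\cdot a_\alpha\}.\end{aligned} \tag{19}$$

The second sum is nonnegative.

Let $\alpha/N\to t$. By (18) and Lindeberg's theorem, $T'_\alpha=N^{-1/2}\sum_{\beta\le\alpha}g_\beta\eta(X_\beta)$ converges in law under $Q$ to $\rho_g(t)Z$. The variable $N^{-1}\sum_{\beta\le\alpha}g_\beta^2(y\cdot\eta(X_\beta))^2$ has variance $O(1/(N\delta^2))$. Expanding the logarithm therefore gives

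$$\log L_\alpha(y)=y\cdot T_\alpha'-\tfrac12\rho_g(t)^2|y|^2+o_P(1). \tag{20}$$

The $L_\alpha(y)$ are bounded in $L_2(Q^\alpha)$. So the first braces in (19) tend to $e_\pi(\rho_g(t))$, and bounded convergence proves the first assertion.

For a symmetric procedure, $L_\alpha$ may be replaced in (19) by its average $\bar L_\alpha$ over permutations of the observations. Let $\bar g$ be the mean of $g_1,\dots,g_\alpha$, and let $L^0_\alpha$ be $L_\alpha$ with every $g_\beta$ replaced by $\bar g$. Put $\kappa=E_Q(y\cdot\eta)^2$, and let $\varpi$ be a uniform random permutation of $1,\dots,\alpha$. Then

$$E_Q\bar L_\alpha^2=E\prod_\beta\Big(1+\frac{\kappa g_\beta g_{\varpi\beta}}N\Big),\quad E_Q\bar L_\alpha L_\alpha^0=\prod_\beta\Big(1+\frac{\kappa g_\beta\bar g}N\Big),\quad E_Q(L_\alpha^0)^2=\Big(1+\frac{\kappa\bar g^2}N\Big)^\alpha .$$

The bounded variable $N^{-1}\sum g_\beta g_{\varpi\beta}$ has mean $\alpha\bar g^2/N$ and variance $O(1/N)$. So all three quantities equal $\exp(\kappa\alpha\bar g^2/N)+o(1)$, and $\bar L_\alpha-L^0_\alpha\to0$ in $L_2$. Now apply (20) to $L_\alpha^0$, noting that $\alpha\bar g^2/N\to t^{-1}(\int_0^tg)^2$. ∎

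### 3.2. The choice of drift.

Suppose that $e=e_\pi$ is positive and that $\int re^2\,dr<\infty$. Define $c$, $\rho$ and $w$ by

$$c^2=\int_0^\infty2re(r)^2dr,\qquad \int_0^{\rho(t)}2re(r)^2dr=c^2t,\qquad w(t)=\frac{c}{e(\rho(t))}. \tag{21}$$

Differentiation gives $(\rho^2)'=w^2$, in agreement with (10).

**Corollary 1.** $\liminf\,\delta N^{-1/2}R_N\ge c$.

*Proof.* Take $g=w$ on $[0,1-\varepsilon]$ and $g=0$ afterwards. The integral in Theorem 2 is $c(1-\varepsilon)$. ∎

Under this prior the drift grows exactly as fast as the statistician's error declines, so regret accrues at a constant rate.

## 4. THE MINIMAX CONSTANT

### 4.1. Conditions under which the bounds meet.

With $e$ as in §3.2, put $\bar e(r)=\int_r^\infty e$. Consider the following conditions.

$$e\text{ is continuously differentiable on }[0,\infty),\text{ and }\Lambda(r)=-re'(r)/e(r)\text{ is nondecreasing.} \tag{22}$$

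$$\text{For all }z\text{ and }a\in A\text{ there is an }r\ge0\text{ with }H(z)\le\bar e(r)+re(r)\text{ and }\ell_a(z)\ge\bar e(r). \tag{23}$$

**Lemma 2.** Under (22) and (23), the function $w$ of (21) is a weight function, and

$$\int_0^\infty J(\Lambda(r))\,e(r)\,dr\le c^2. \tag{24}$$

Moreover $\mathcal B(w)\le c$. Hence $\delta N^{-1/2}R_N\to c$, and the procedure (11) attains this limit.

*Proof.* Since $\Lambda(0)=0$, we have $\Lambda\ge0$. Since $c<\infty$, $\Lambda$ eventually exceeds 1. Therefore $\bar e$ is finite and $re(r)\to0$.

From $\rho'=w^2/2\rho$ we get

$$\frac{w'}{w}=\frac{\Lambda(\rho)\,w^2}{2\rho^2}=\frac{c^2\Lambda(\rho)}{2\rho^2e(\rho)^2}.$$

As $c^2t\le\rho^2e(0)^2$, the product $tw'/w$ is bounded near $t=0$. By (22), $e(r)\le e(\rho)(r/\rho)^{-\Lambda(\rho)}$ for $r\ge\rho$. So once $\Lambda(\rho)>1$,

$$c^2(1-t)\le\frac{\rho^2e(\rho)^2}{\Lambda(\rho)-1}.$$

Thus $(1-t)w'/w$ is bounded near $t=1$, and (9) holds. The formula for $w'/w$ also shows that $\lambda(t)=\Lambda(\rho(t))$.

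The function $r\mapsto\bar e(r)+re(r)-\lambda\bar e(r)$ has derivative $e(r)(\lambda-\Lambda(r))$. By (22) it is largest where $\Lambda(r)=\lambda$. So (23) gives $J(\Lambda(r))\le\bar e+re-\Lambda\bar e$, and

$$J(\Lambda(r))\,e\le e\bar e+re^2+re'\bar e=2re^2+(re\bar e)'.$$

Integration yields (24). Finally $(w/2\rho)\,dt=c^{-1}e(\rho)\,d\rho$, so $\mathcal B(w)\le c$. Theorem 1 and Corollary 1 complete the proof. ∎

### 4.2. Classification and experts.

**Theorem 3.** Let $A$ consist of $K\ge2$ points at mutual distance $b\sqrt2$. Then

$$\delta N^{-1/2}R_N\to b\,c_K .$$

The limit is attained by the procedure (11), with $w$ given by (21) for $e=e_K$. If any other procedures $(a_\alpha)$ satisfy $\delta N^{-1/2}\max_{\underline\theta}D_N\to bc_K$, then

$$\frac1N\sum_1^NQ^N\big(a_\alpha\ne\sigma(T_{\alpha-1})\big)\to0 .$$

*Proof.* After translation, $A=\{bv_j\}$ with $v_i\cdot v_j=1\{i=j\}-1/K$. The variables $(v_i-v_j)\cdot Z$ have the joint law of the differences $Z_i-Z_j$.

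Let $\pi$ be uniform on the $v_j$. Given $rU+Z=x$, the posterior probability of $v_j$ is proportional to $\exp(rv_j\cdot x)$. So (17) is $b$ times the probability that the largest $v_j\cdot x$ fails to identify $U$. That is, $e_\pi=be_K$. The factor $b$ does not affect the weights (21).

The maximum of $K-1$ standard normal variables has the log-concave density $(K-1)\varphi\Phi^{K-2}$. Convolutions and tail integrals preserve log-concavity (Prékopa (1973)). So $-e_K'/e_K$ is nondecreasing, and (22) holds.

By symmetry it suffices to check (23) for $a=bv_1$. With $z_j=v_j\cdot z$, the quantities $H(z)/b$ and $\ell_a(z)/b$ are the two expectations bounded in Lemma A1. Thus (23) holds, and Lemma 2 gives the first two assertions.

For the last, use (19) with $g=w1_{[0,1-\varepsilon]}$. The first sum tends to $bc_K(1-\varepsilon)$, so the second has upper limit at most $bc_K\varepsilon$. Its terms are nonnegative, and those with $\alpha\le(1-\varepsilon_0)N$ are the same for all $\varepsilon<\varepsilon_0$. Since $w$ is bounded below, it follows that for every $\varepsilon_0>0$

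$$\frac1N\sum_{\alpha\le(1-\varepsilon_0)N}E_QG_\alpha(a_\alpha)\to0,\qquad G_\alpha(a)=h(M_{\alpha-1})-M_{\alpha-1}\cdot a .$$

Now $G_\alpha(bv_j)=(b/K)(\max_iL_{\alpha-1}(v_i)-L_{\alpha-1}(v_j))$. In (20) we may replace $T'_\alpha$ by $T_\alpha$, because $\eta-\xi\to0$ in $L_2(Q)$ and both have mean zero. The normal limit has no ties. Hence, when $\alpha/N\to t\in(0,1-\varepsilon_0)$, the variable

$$G_\alpha^*=\min\{G_\alpha(a):a\ne\sigma(T_{\alpha-1})\}$$

converges in law to an almost surely positive limit. For $\kappa>0$,

$$Q^N(a_\alpha\ne\sigma(T_{\alpha-1}))\le Q^N(G^*_\alpha\le\kappa)+\kappa^{-1}E_QG_\alpha(a_\alpha).$$

Average over $\alpha\le(1-\varepsilon_0)N$. Then let $N\to\infty$, $\kappa\to0$ and $\varepsilon_0\to0$ in that order. ∎

Thus, under $Q$, artificial randomization which changes a positive fraction of the decisions is incompatible with minimaxity.

Since $e_2(r)=\Phi(-r/\sqrt2)$, two integrations by parts give

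$$c_2^2=4\int_0^\infty r^2\varphi(r)\Phi(-r)\,dr=\frac12-\frac1\pi .$$

Examples 1 and 2 have $b=m^{-1/2}$ and $b=\frac12$ respectively.

**Corollary 2.** In Example 1, $R_N\sim m^{-1/2}c_mN^{1/2}/\delta$. For $m=2$ this is $\frac12(1-2/\pi)^{1/2}N^{1/2}/\delta$. In Example 2, $R_N\sim\frac12c_KN^{1/2}/\delta$.

### 4.3. General risk sets of the form (5).

**Theorem 4.** For every $A$ we have $\delta N^{-1/2}R_N^{\rm sym}\to\gamma$, and the natural procedure attains this limit. On the other hand,

$$(\log4-1)^{1/2}\gamma\le\liminf\,\delta N^{-1/2}R_N\le\limsup\,\delta N^{-1/2}R_N<\gamma .$$

The strict inequality is achieved by $a_\alpha=\sigma(\sum_{\beta<\alpha}\beta^\kappa\xi_\beta)$ for small $\kappa>0$, whose weights do not involve $N$. Neither of the factors $(\log 4-1)^{1/2}$ and 1 can be improved uniformly in $A$.

*Proof.* We have $\mathcal B(1)=\gamma$. For the lower bounds take $\pi$ standard normal, so that

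$$e_\pi(r)=\gamma\big(1-r(1+r^2)^{-1/2}\big).$$

In the symmetric case of Theorem 2 take $g=(r_0/\varepsilon)1_{[1-\varepsilon,1]}$. Letting $\varepsilon\to0$ and then $r_0\to\infty$ gives the lower bound $\int_0^\infty e_\pi=\gamma$. In Corollary 1, the substitution $x=r(1+r^2)^{-1/2}$ gives

$$c^2=\gamma^2\int_0^1\frac{2x}{(1+x)^2}\,dx=\gamma^2(\log4-1).$$

For $w=t^\kappa$, the function $\lambda$ is the constant $2\kappa/(2\kappa+1)$, and $\mathcal B(w)=J(\lambda)(1-\lambda)^{-1/2}$. The functions $H$ and $\ell_a$ depend only on the projection of $z$ onto the span of $A-A$, so restrict $z$ to that span. If $z\ne0$, then $h$ is not affine in the direction $z$, and hence $z'\nabla^2f\,z>0$ everywhere. By (7),

$$\frac{d}{dr}H(rz)=-r\,z'\nabla^2f(rz)\,z<0\quad\text{for }r>0 .$$

Choose a ball about 0 on which every $\ell_a$ is at least $3\gamma/4$. Outside it, $H\le\gamma-\varepsilon_0$ for some $\varepsilon_0>0$. For small $\lambda>0$ it follows that $J(\lambda)\le\gamma(1-3\lambda/4)$, and so $\mathcal B(w)<\gamma$.

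For sharpness, use the observations of Example 2, with which any compact $A\subset R^K$ may be paired. The set of coordinate vectors has $\gamma\le(2\log K)^{1/2}$. As $K\to\infty$, $e_K(r(2\log K)^{1/2})\to1$ for $r<1$, so $c_K/\gamma\to1$. For Euclidean balls, Lemmas 2 and A2 give an exact constant whose ratio to $\gamma$ tends to $(\log4-1)^{1/2}$ with the dimension. ∎

### 4.4. The two state problem with an arbitrary risk set.

Consider Example 3 with any fixed compact $S\subset R^2$. The Bayes envelope

$$\Psi(y)=\min_{s\in S}\tfrac12\{(1+y)s(1)+(1-y)s(-1)\}$$

is concave and Lipschitz on $[-1,1]$. Let $\nu$ be the finite measure $-\Psi''$ on $(-1,1)$. Let $\Delta$ be its largest atom, with $\Delta=0$ if it has none.

By compactness, each one-sided tangent to $\Psi$, evaluated at $\theta=\pm1$, is a point of $S$. Let $s^-$ be the right tangent at $-1$. For real $x$, the risk point

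$$s^x(\theta)=s^-(\theta)-\int1\{y<x\}(\theta-y)\,\nu(dy) \tag{25}$$

is such a tangent, and is Bayes against the point of $[-1,1]$ nearest to $x$.

**Theorem 5.** In this setting,

$$\delta N^{-1/2}R_N\to\tfrac12(1-2/\pi)^{1/2}\Delta .$$

Let $w$ be the weights of Theorem 3 for $K=2$. For every $S$, the limit is attained by using $s^x$ in component $\alpha>1$, where $x=\sum_{\beta<\alpha}w_\beta\xi_\beta\big/\big(\delta\sum_{\beta<\alpha}w_\beta\big)$.

*Proof.* The minimum in (2) is attained at $s^{\bar\theta}$, where $\bar\theta$ is the mean of the states. By (25), $\delta N^{-1/2}D_N$ is the integral against $\nu(dy)$ of the left side of (14), with

$$A=\{0,1\},\qquad a=1\{y<\bar\theta\},\qquad \mu_\alpha=\delta(\theta_\alpha-y),$$

and with $\xi-\delta y$ in place of $\xi$ in (11). As in Theorem 1, (14) holds uniformly in $y$.

Here $H=\varphi$. For $n_\alpha\ge\varepsilon N$, the argument $x_\alpha/\rho_\alpha$ is affine in $y$, with slope of exact order $\delta N^{1/2}\to\infty$. So the braces in (14) are at most $J(\lambda_\alpha)$ on an interval of length $(\delta N^{1/2})^{-1/2}$, and at most $o(1)$ outside it. The $\nu$ measure of any such interval is at most $\Delta+o(1)$. The upper limit of the normalized regret is therefore at most $\Delta\mathcal B(w)\le\Delta c_2/\sqrt2$, which is the stated value.

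For the converse, fix $y\in(-1,1)$ with $\nu\{y\}=\Delta$. Use the prior of Theorem 2 with $p$ having mean $y$, and with $u_\theta=\theta-y$. Then $\eta=\xi/(1+\delta y\xi)$. This satisfies (18) under the new mixture, since $|\delta\xi|\le1$ and the third moments of $\xi$ are bounded.

Given the past observations, the mean of $\theta_\alpha$ is $y+x$ with $|x|\le C/(\delta N^{1/2})$. Also

$$\Psi(y+x)=\Psi(y)-h(x)+o(|x|),$$

where $h$ belongs to $A=\{-\Psi'(y-),-\Psi'(y+)\}$. Restricting $S$ to its two tangents at $y$ therefore increases the Bayes total risk by only $o(N^{1/2}/\delta)$, and it cannot lower the standard. For the restricted problem, Theorem 2 and Corollary 1 give the lower bound $\Delta c_2/\sqrt2$. When $\Delta=0$ the restricted regret is zero, which gives the same conclusion. ∎

Robbins' discrimination between normal $(\mu,1)$ and normal $(-\mu,1)$ distributions allows the current observation to be used as well. This moves the risk set by $O(\mu)$ from the set of blind randomized guesses, and so changes $R_N$ by $O(N\mu)$. Here $\delta\xi=\tanh\mu X$ and $\delta\sim\mu$. Thus the sequence version of that problem has

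$$R_N\sim\tfrac12(1-2/\pi)^{1/2}N^{1/2}/\mu$$

whenever $N\mu^2\to\infty$ and $N\mu^4\to0$.

## 5. THE $k$-EXTENDED STANDARD

Return to Example 1, and let the states and observations be indexed from $2-k$. Call $(X_{\alpha-k+1},\dots,X_{\alpha-1})$ the *context* at $\alpha$. The $k$-extended standard is the least total risk of a rule which guesses a fixed function of the context. Let $R_N^k$ be the minimax regret relative to this standard.

**Theorem 6.** Let $m$ and $k$ be fixed. If $\delta\to0$ and $N\delta^{2k}\to\infty$, then

$$R_N^k\sim m^{k/2-1}c_m\,N^{1/2}/\delta .$$

*Proof.* There are $q=m^{k-1}$ contexts. Let $\tilde\xi_\alpha\in(R^{m-1})^q$ equal $q^{1/2}\xi_\alpha$ in the position of the current context and zero elsewhere. Under $Q$ the $\tilde\xi_\alpha$ are bounded martingale differences with covariance $I$.

Functions of the context are points of $\tilde A=A^q$. The functions $h$, $H$ and $\ell_a$ for $\tilde A$ are sums over contexts, so $J$ is multiplied by $q$. Write $c=m^{-1/2}c_m$. We must show that $\delta N^{-1/2}R_N^k\to q^{1/2}c$.

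*Upper bound.* Take the weights of Theorem 3, held constant after $t=1-\varepsilon$. They are bounded above and below. By (12), their value of $\mathcal B$ for $A$ is at most $c+C\varepsilon^{1/2}$.

Form $T_\alpha$ from the $\tilde\xi_\beta$, with $T_\alpha=0$ for $\alpha\le0$. Following Vardeman (1975), use in component $\alpha$ the delayed rule $\sigma(T_{\alpha-k})\in\tilde A$, which is independent of the context. With $\mu_\alpha=E\tilde\xi_\alpha=O(\delta)$, the normalized regret is

$$q^{-1/2}\max_{a\in\tilde A}N^{-1/2}\sum\mu_\alpha\cdot\big(a-E\sigma(T_{\alpha-k})\big).$$

For any states, ${\rm Cov}(\tilde\xi_\alpha,\tilde\xi_\beta)=1\{\alpha=\beta\}I+O(\delta)$, and it vanishes for $|\alpha-\beta|\ge k$. So ${\rm Cov}\,T_\alpha$ has the form $\Sigma_\alpha$ of Lemma 1, with $V_\alpha=I+O(\delta)$.

The finitely many level sets of $\sigma$ are convex. For $\alpha>k$, Theorem A2 therefore puts $E\sigma(T_{\alpha-k})$ within $C\alpha^{-1/2}$ of $\bar\sigma(x_{\alpha-k},\Sigma_{\alpha-k})$. By (15), changing the index to $\alpha-1$ costs another $C\alpha^{-1/2}$. Thus (13) holds, the cases $\alpha\le k$ being trivial. Lemma 1 gives the upper limit $q^{1/2}(c+C\varepsilon^{1/2})$. Let $\varepsilon\to0$.

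*Lower bound.* When a state is uniform, conditional expectation given its observation preserves constants and multiplies functions of mean zero by $\delta$. Invert this operator in each of $k$ coordinates. This gives a function $\zeta_\alpha$ of $(\theta_{\alpha-k+1},\dots,\theta_\alpha)$, with $|\zeta_\alpha|\le C\delta^{-k}$, whose conditional expectation given the observations is $\tilde\xi_\alpha$ when the states are independent and uniform.

Divide $1,\dots,N$ into consecutive blocks of a fixed length $B>k$, the last possibly shorter. Let $g$ be as in Corollary 1. Put $g_\alpha=g(\alpha/N)$ if $\alpha-k+1$ and $\alpha$ lie in the same block, and $g_\alpha=0$ otherwise.

Let $U$ have $q$ independent components, each with the distribution $\pi$ of Theorem 3. Given $U$, draw the blocks of states independently, with densities

$$1+N^{-1/2}\sum_{\alpha\in\text{block}}g_\alpha\,U\cdot\zeta_\alpha$$

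relative to the uniform law. These are positive for large $N$, because $N\delta^{2k}\to\infty$. Let the states with $\alpha\le0$ be independent and uniform. The blocks of observations then have densities of the same form, with $\tilde\xi_\alpha$ in place of $\zeta_\alpha$.

Let $L_\alpha^-(U)$ be the product of these observation densities over the blocks preceding the one containing $\alpha$. Let $U^{(\alpha)}$ be the component of $U$ belonging to the context at $\alpha$. For any $A$ valued function $a$ of $U$, the past observations and the randomizing variable,

$$\delta E[u_{\theta_\alpha}\cdot a\mid U]=E[\xi_\alpha\cdot a\mid U]=N^{-1/2}g_\alpha\,q^{1/2}E_Q\big[L^-_\alpha(U)\,U^{(\alpha)}\cdot a\big]. \tag{26}$$

Indeed, only the term of index $\alpha$ in the current block's density contributes. When $g_\alpha\ne0$, the context is uniform under $Q$ and independent of $L_\alpha^-$.

Apply (26) to an arbitrary procedure and to the rule $\sigma(U^{(\alpha)})$. The normalized Bayes regret is seen to be at least $q^{-1/2}$ times the first sum in (19), formed for $\tilde A$ with $L^-_\alpha$ in place of $L_{\alpha-1}$.

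Put $\omega=1-(k-1)/B$. The expansion (20) holds for the independent bounded blocks, with $\omega\rho_g^2$ in place of $\rho_g^2$. The function (17) adds over the $q$ components. So the lower limit is at least

$$q^{1/2}\,\omega\int_0^1 g\,e_\pi(\omega^{1/2}\rho_g)\,dt .$$

As $B\to\infty$ this tends to $q^{1/2}c(1-\varepsilon)$. Let $\varepsilon\to0$. ∎

The factor $m^{(k-1)/2}$ by which Theorem 6 exceeds Corollary 2 appears in Vardeman's game theoretic upper bounds. Here it is the exact cost of the extended standard.

## 6. A FIXED NOISE LEVEL

When $\delta$ is fixed, the second order effect of the states themselves is no longer negligible. A single small perturbation controls it. Let $\gamma_K=E\max_{j\le K}Z_j$.

**Theorem 7.** Fix $0<\delta\le1$. In Example 1 with $m=2$, every limit point of $4\delta^2R_N^2/N$ lies in

$$\Big[\,1-\frac2\pi,\ \ 1-\frac2\pi+\frac2\pi\delta^2\,\Big].$$

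In Example 2, every limit point lies in

$$\big[\,c_K^2,\ (1+\delta^2)c_K^2+2\delta^2\gamma_K^2\,\big]\subset\big[\,c_K^2,\ (1+7\delta^2)c_K^2\,\big].$$

*Proof.* In both examples $\eta=\xi$, and (18) holds for fixed $\delta$. So the proof of Corollary 1 gives the lower bounds. The last inclusion holds because $c_K^2\ge(\log4-1)\gamma_K^2$, by Theorems 3 and 4.

Let $e$, $c$ and $\gamma$ belong to the set $A$ in question, and note that $\bar e(0)=\gamma$. We have ${\rm Cov}_\theta\,\xi=vI$ with $v=1-\delta^2$. For $\mu=E_\theta\xi$ we also have

$$\mu'\nabla^2f\,\mu\le\tau\,{\rm tr}\,\nabla^2f,$$

with $\tau=\delta^2$ in the first example and $\tau=2\delta^2$ in the second. In the first this is immediate, as $d=1$. In the second, $\nabla^2f$ has zero row sums and nonpositive off-diagonal entries $f_{ij}$, so the left side is $\sum_{i<j}|f_{ij}|(\mu_i-\mu_j)^2$. It suffices to prove

$$\limsup\,\delta N^{-1/2}R_N\le W,\qquad W^2=\tau\gamma^2+(v+\tau)c^2 .$$

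Let $w$ be nondecreasing, continuous and piecewise continuously differentiable on $[0,1]$, with $w(0)=1$. Let $\rho_0>0$, and use $a_\alpha=\sigma(\rho_0Z+T_{\alpha-1})$. Redefine $\rho(t)^2=\rho_0^2+v\int_0^tw^2$, and keep $\lambda=2\rho^2w'/w^3$.

Put $F(x)=Eh(x+\rho_0Z)-a\cdot x$ and $F_\alpha=EF(T_\alpha)$. With $\mu_\alpha=E\xi_\alpha$, Taylor's formula and (15) give

$$N^{-1/2}\mu_\alpha\cdot(a-Ea_\alpha)\le\frac{F_{\alpha-1}-F_\alpha}{w_\alpha}+\frac{(v+\tau)w_\alpha}{2N}E\,{\rm tr}\,\nabla^2F(T_{\alpha-1})+O(N^{-3/2}).$$

Both $F$ and ${\rm tr}\,\nabla^2F$ are Lipschitz, and the summands of $T_\alpha$ are independent and $O(N^{-1/2})$. Write $x_\alpha=ET_\alpha$. By the central limit theorem, uniformly in $\alpha$ and the states,

$$F_\alpha=\rho_\alpha\ell_a(x_\alpha/\rho_\alpha)+o(1),\qquad E\,{\rm tr}\,\nabla^2F(T_{\alpha-1})=\rho_\alpha^{-1}H(x_\alpha/\rho_\alpha)+o(1).$$

Sum by parts as in Lemma 1, now with $F_0=\rho_0\gamma$. The result is

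$$\limsup\,\delta N^{-1/2}R_N\le\rho_0\gamma+(v+\tau)\int_0^1\frac w{2\rho}\,J\Big(\frac\lambda{v+\tau}\Big)dt. \tag{27}$$

To choose $w$, let $Y(r)=\tau\bar e(r)+(v+\tau)re(r)$. Then

$$Y'=e\,\big(v-(v+\tau)\Lambda\big),\qquad\int_0^\infty2Ye\,dr=W^2 .$$

Link $t$ to $r$ by $t=W^{-2}\int_0^r2Ye$, and put $y(t)=Y(r)/W$. Then $(y^2)'=v-(v+\tau)\Lambda(r)$. Set $\rho_0=y(0)=\tau\gamma/W$, and define $w$ by

$$w'/w=(v+\tau)\Lambda(r)/2y^2 .$$

It follows that $(y^2w^2)'=vw^2$. Hence $\rho=yw$, $\lambda=(v+\tau)\Lambda(r)$, and $(w/2\rho)\,dt=e(r)\,dr/W$.

Use these weights up to the time $t_1$ corresponding to some $r_1$ with $\Lambda(r_1)>1$, and hold them constant afterwards. By (24), the first term of (27) and the integral over $[0,t_1]$ together contribute at most

$$\{\tau\gamma^2+(v+\tau)c^2\}/W=W .$$

Since $Y$ decreases beyond $r_1$, we have $1-t_1\le2Y(r_1)\bar e(r_1)/W^2$. The remaining contribution is therefore at most

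$$(v+\tau)\gamma\,\frac{1-t_1}{2y(t_1)}\le(v+\tau)\gamma\,\frac{\bar e(r_1)}{W}.$$

Let $r_1\to\infty$. ∎

For instance, if each bit of a binary sequence is flipped with probability $0.4$, the limit points of $\delta N^{-1/2}R_N$ lie between $0.301$ and $0.312$.

## APPENDIX

### A.1. A least favorable configuration of normal means.

The next lemma shows that one mean against $K-1$ equal means is extremal for (23). Such configurations are familiar from Bechhofer (1954). The sign change argument is of the kind used for dispersive orderings by Lewis and Thompson (1981).

**Lemma A1.** For $z\in R^K$ let $j^*$ maximize $z_j+Z_j$, and put $D_z=\max_{j\ge2}(z_j+Z_j)-z_1-Z_1$. There is an $r\ge0$ such that

$$EZ_{j^*}\le\bar e_K(r)+re_K(r),\qquad ED_z^+\ge\bar e_K(r).$$

*Proof.* We may take $z_1=0$. Choose a real $r$ with $e_K(r)=P(D_z>0)=P(j^*\ne1)$. We prove both inequalities for this $r$. If it is negative, then $0$ also serves, since $EZ_{j^*}\le\gamma_K=\bar e_K(0)\le\bar e_K(r)$.

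Note that $\bar e_K(r)=E(D_0-r)^+$. The first inequality follows by taking expectations in

$$Z_{j^*}+r1\{j^*=1\}\le\max(Z_1+r,Z_2,\dots,Z_K)=Z_1+r+(D_0-r)^+ .$$

For the second, let $\psi=\log\Phi$ and define $\chi$ by $\psi'=\chi(\psi)$. Then $\chi'(\psi(x))=-(x+\psi'(x))$. The derivative of $x+\psi'(x)$ is ${\rm Var}(Z_1\mid Z_1<x)>0$, so $\chi$ is concave.

Let $\bar\psi(x)$ be the average of $\psi(x-z_j)$ over $j\ge2$. Jensen's inequality gives $\bar\psi'\le\chi(\bar\psi)$. So $\psi^{-1}(\bar\psi(x))-x$ is nonincreasing. Consequently

$$G(x)=\prod_{j\ge2}\Phi(x-z_j)-\Phi(x+r)^{K-1}$$

is nonnegative to the left of some $x_0\in[-\infty,\infty]$ and nonpositive to its right.

Now

$$P(D_z\le y)-P(D_0-r\le y)=\int G(x)\varphi(x-y)\,dx,$$

and this vanishes at $y=0$. If $x_0$ is infinite, it follows that $G=0$. Otherwise the integral has the sign of

$$\int G(x)\exp(y(x-x_0))\varphi(x)\,dx,$$

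which is nonincreasing in $y$. In either case $P(D_z>y)\ge P(D_0-r>y)$ for all $y>0$. Integrate over $y$. ∎

### A.2. The Euclidean ball.

**Lemma A2.** Let $A$ be the unit ball of $R^d$, $d\ge3$, and let $\pi$ be uniform on the unit sphere. Then $e=e_\pi$ is positive, $c<\infty$, and (22) and (23) hold. As $d\to\infty$, $c^2/\gamma^2\to\log4-1$.

*Proof.* Write $f(z)=f_0(|z|)$. The posterior mean of $U$ points along $x=rU+Z$. Hence

$$e(r)=1-f_0'(r)=\tfrac12E\big|x/|x|-U\big|^2\le2d/r^2 .$$

Since $f_0(r)-r\to0$, we have $\bar e(r)=f_0(r)-r$. With $r=|z|$, (7) gives $H(z)=\bar e(r)+re(r)$ and $\ell_a(z)\ge\bar e(r)$. This is (23).

The norm $|z|$ is a constant multiple of $E|U\cdot z|$. Therefore $e(r)$ is a constant multiple of $E[|U_1|\Phi(-r|U_1|)]$. So $e(\exp s)$ is proportional to

$$\int_{-\infty}^0\exp(2y)\,(1-\exp 2y)^{(d-3)/2}\,\Phi(-\exp(s+y))\,dy .$$

The integrand is log-concave in $(s,y)$, and marginals of log-concave functions are log-concave (Prékopa (1973)). Thus $\log e(\exp s)$ is concave, which gives (22).

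Finally, $\gamma^2/d\to1$, and $e(rd^{1/2})\to1-r(1+r^2)^{-1/2}$ by the law of large numbers. The convergence is dominated by $1\wedge2r^{-2}$. The limiting integral was evaluated in Theorem 4. ∎

### A.3. Normal approximation of the Bayes response.

We use two published theorems. The first is due to Bhattacharya (1970) and Mirahmedov (1974), and is recorded as Theorem A1 of Vardeman (1975). Let ${\rm osc}(G;x,\varepsilon)$ be the oscillation of $G$ on the open ball with center $x$ and radius $\varepsilon$.

**Theorem A1.** Let $Y_i$ be independent mean zero vectors in $R^d$ whose sum has covariance $I$, and let $L=\sum E|Y_i|^3$. For bounded Borel $G$,

$$\Big|EG\Big(\sum Y_i\Big)-EG(Z)\Big|\le C(d)\,L\sup|G|+2\sup_uE\,{\rm osc}(G;Z+u,C(d)L).$$

The second is a special case of Theorem 2.1 of Fang (2016).

**Theorem A2.** Let $Y_1,\dots,Y_n$ be a $(k-1)$-dependent sequence of mean zero vectors in $R^d$, with $|Y_i|\le b$, whose sum has covariance $I$. For every convex set $G$,

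$$\Big|P\Big(\sum Y_i\in G\Big)-P(Z\in G)\Big|\le C(d,k)\,nb^3 .$$

**Lemma A3.** Let $T$ be a sum of independent vectors $Y_i$. Suppose $T$ has mean $x$ and covariance $\Sigma$, with $\frac12r^2I\le\Sigma\le2r^2I$. Then

$$|E\sigma(T)-\bar\sigma(x,\Sigma)|\le Cr^{-3}\sum E|Y_i-EY_i|^3,$$

where $C$ depends only on $A$ and $d$.

*Proof.* The convex function $\psi(y)=r^{-1}h(x+\Sigma^{1/2}y)$ has the bounded subgradient

$$G(y)=r^{-1}\Sigma^{1/2}\sigma(x+\Sigma^{1/2}y).$$

The matrix $r^{-1}\Sigma^{1/2}$ has a bounded inverse. By Theorem A1, applied to each coordinate, it is enough to show that $E\,{\rm osc}(G;Z+u,\varepsilon)\le C\varepsilon$.

Fix $y_0$, and let $\psi_0(y)=\psi(y)-\psi(y_0)-G(y_0)\cdot(y-y_0)$. This function is convex and nonnegative, with subgradient $G(y)-G(y_0)$ at $y$. Let $|y-y_0|<\varepsilon$. A step of length $\varepsilon$ from $y$ along this subgradient shows that $\varepsilon|G(y)-G(y_0)|$ is at most the maximum of $\psi_0$ within distance $2\varepsilon$ of $y_0$.

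That ball lies in the convex hull of the points $y_0\pm y_i$, where $y_i$ is the $i$th coordinate vector multiplied by $2\varepsilon d^{1/2}$. Hence

$$\varepsilon\,{\rm osc}(G;y_0,\varepsilon)\le2\sum_{i=1}^d\{\psi(y_0+y_i)+\psi(y_0-y_i)-2\psi(y_0)\}.$$

Put $y_0=Z+u$ and take expectations. The function $u\mapsto E\psi(Z+u)$ has bounded second derivatives, so the right side becomes at most $C\varepsilon^2$. ∎
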